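# Generalized multiple depot traveling salesmen problem – a nearly tight bound on the integrality gap for metric costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Branch-and-cut algorithms for the generalized multiple depot traveling salesmen problem (GMDTSP) rely on a linear relaxation built from generalized sub-tour elimination constraints. We determine the worst-case strength of this relaxation for symmetric metric costs, up to a power of $\log\log n$. With $n$ targets, $m$ clusters and any number of depots, its integrality gap is $O(\log n\,\log^{3/2}m)$, and hence $O(\log^{5/2}n)$. This improves the $O(\log^3 n)$ bound obtained from tree embeddings. The proof is existential and uses an entropy-regularized selection argument. The exponent $5/2$ cannot be lowered: there are single-depot instances with gap $\Omega(\log^{5/2}n/(\log\log n)^{3/2})$, even after the lifted comb inequalities are added. Both bounds carry over to the standard relaxation of the group Steiner tree problem in undirected graphs.

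## 1. Introduction

In the GMDTSP, $k$ salesmen are stationed at distinct depots, and $n$ targets are partitioned into $m$ clusters. Each salesman either stays at his depot or travels a cycle through it. Together they must visit at least one target of every cluster, at minimum total cost. Clusters arise whenever a task can be performed at any one of several places, as in postal collection or the routing of unmanned vehicles. Throughout this paper the costs are non-negative, symmetric and satisfy the triangle inequality.

Sundar and Rathinam (2015) derived several families of facets of the GMDTSP polytope and used them in a branch-and-cut algorithm. On each of their 116 instances, the root bound exceeded 84% of the best cost found. A facet proof shows that an inequality cannot be strengthened, but it does not say how far the relaxation can be from the optimum.

We answer that question. The main result is that the ratio of the optimum to the relaxation is always $O(\log^{5/2}n)$, and that one family of facets already achieves this. A construction then shows that, for all the families of Sundar and Rathinam together, the exponent $5/2$ is the true one.

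### 1.1. Related work:

The generalized sub-tour elimination constraints and the lifted combs originate in the work of Fischetti et al. (1995, 1997) on the single-salesman problem. Slavík (1997) rounded a relaxation of that problem with a loss of $3/2$ times the largest cluster size. For singleton clusters and arbitrarily many depots, Zhao et al. (2026) give a $(1+1/\sqrt2)$-approximation.

For unrestricted clusters, the GMDTSP is within a factor of two of the group Steiner tree problem on the graph with the depots contracted. Garg et al. (2000) rounded the cut relaxation of that problem on trees. With the tree embedding of Fakcharoenphol et al. (2004), this bounds the gap by $O(\log^2n\log m)$. Halperin et al. (2007) showed that the gap on hierarchically well-separated trees is $\Theta(\log^2m)$. This gives $O(\log n\log^2m)$ in general graphs, and their instances have gap $\Omega(\log^2n/(\log\log n)^2)$. The published bounds known to us therefore leave the exponent between 2 and 3.

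Halperin and Krauthgamer (2003) proved $\log^{2-\epsilon}m$ hardness of approximation, assuming NP has no quasi-polynomial Las Vegas algorithms. Several recent preprints study how closely this can be matched (arXiv:2612.22610, 2612.22755, 2612.31745). The last of them reports a ratio $O(\log^{1+\epsilon}n\log m/(\epsilon\log\log n))$, due to Chen and Zhu. Our lower bound shows that, for $\epsilon<1/2$, such a ratio cannot hold relative to the cut relaxation.

Our proofs borrow several ideas. The variational problem of Sec. 3 is modelled on rate-distortion theory and successive refinement (Blahut, 1972; Equitz and Cover, 1991). Its solutions are nested logit distributions (McFadden, 1978), and Coester and Lee (2019) use a similar multiscale conditional entropy for metrical task systems. In Sec. 4, the random clusters follow Halperin et al. (2007), and their analysis uses the link between percolation and conductance (Lyons, 1992). We also use the square summability of a curve's deviations from straightness, as in Jones (1990). Related $\sqrt{\log n}$ effects occur in metric embeddings (Lee and Sidiropoulos, 2011; Naor and Young, 2018).

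Sec. 2 gives the relaxation and states the results. Sec. 3 proves the upper bound, and Sec. 4 proves the lower bound.

## 2. Problem Formulation

Let $D$ be the set of depots, $T$ the set of targets and $C_1,\dots,C_m$ the clusters. Write $\delta(S)$ for the set of edges with exactly one end in $S$, and $x(E')=\sum_{e\in E'}x_e$. The relaxation of Sundar and Rathinam (2015) minimizes $c\cdot x$ subject to

$$x(\delta(i))=2y_i\qquad \forall i\in T,\tag{1}$$

$$\textstyle\sum_{i\in C_\ell}y_i\ge1\qquad \forall \ell\in\{1,\dots,m\},\tag{2}$$

$$x(\delta(S))\ge2y_i\qquad \forall S\subseteq T,\ i\in S,\tag{3}$$

$$x(\delta(S))\ge2\qquad \forall S\subseteq T\text{ containing a cluster}.\tag{4}$$

The variables are non-negative, with $y_i\le1$, $x_e\le1$ between targets, and $x_e\le2$ at depots.

The relaxation also contains the lifted comb inequalities. Consider a comb with handle $\mathcal H\subseteq T$ and teeth $\mathcal T_1,\dots,\mathcal T_t\subseteq T$, where $t\ge3$ is odd. By (1), its inequality can be written as

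$$x(\delta(\mathcal H))+\sum_{j=1}^t x(\delta(\mathcal T_j))\ \ge\ 3t+1-2\sum_{i\in P}(1-y_i).\tag{5}$$

Here $P$ consists of one target from each of those sets $\mathcal T_j\cap\mathcal H$ and $\mathcal T_j\setminus\mathcal H$ that contain no cluster. Finally, there are path elimination and T-comb inequalities. They arise only with two or more depots, and we will not need their form.

Let LP be the optimal value with all these constraints, and let CUT be the value with only (4) and $x\ge0$. If OPT is the cost of an optimal GMDTSP solution, then $\mathrm{CUT}\le\mathrm{LP}\le\mathrm{OPT}$.

**Theorem 2.1.** *Every instance with symmetric metric costs satisfies*

$$\mathrm{OPT}\le768\,\ln(n+1)\,(2+\log_2m)^{1/2}\,(1+\ln m)\cdot\mathrm{CUT}.$$

**Theorem 2.2.** *There are single-depot instances with symmetric metric costs and arbitrarily large $n$ for which*

$$\mathrm{OPT}\ge\Omega\!\left(\frac{\log^{5/2}n}{(\log\log n)^{3/2}}\right)\cdot\mathrm{LP}.$$

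## 3. Upper bound analysis

By (4), a function that is near 0 at the depots and near 1 on a cluster must have large variation with respect to $x$. We show that if no walk visits clusters cheaply, then such functions can be chosen for all clusters with small total variation. The main step is a selection result that does not involve graphs. From information theory we use only the chain rule, data processing and the non-negativity of relative entropy (Cover and Thomas, 2006).

### 3.1. A selection result:

Let $U$ and $J$ be finite sets with $N=|U|\ge2$ and $q=|J|\ge1$. Let $\omega$ be a probability distribution on $U$, and let a function $\pi_v:2^J\to\mathbb R$ be given for every $v\in U$. For $i\in J$, we say that

- $v$ *attracts* $i$ if $\pi_v(A\cup\{i\})\ge\pi_v(A)+1$ for all $A\not\ni i$;
- $v$ *repels* $i$ if $\pi_v(A\cup\{i\})\le\pi_v(A)-1$ for all $A\not\ni i$.

A maximizer of $\pi_v$ contains every attracted element and no repelled one, but it can change completely when $\pi_v$ changes slightly. We construct a stable substitute. Put

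$$H=1+\lceil\log_2q\rceil,\qquad R_j=2^{H-j},\qquad \alpha=\frac1{4\sqrt H},\qquad \beta=\frac{\alpha}{6\ln N}.$$

Then $R_1\ge q$ and $R_H=1$.

Consider the joint laws of $(v,A,Z_1,\dots,Z_H)$ in which $v$ has law $\omega$ and the other entries are subsets of $J$. The sets $Z_j$ serve as increasingly accurate descriptions of $A$. Write $Z=(Z_1,\dots,Z_H)$ and $Z_{\le j}=(Z_1,\dots,Z_j)$. Let $d_j=|A\triangle Z_j|$, and let $I_j$ be the mutual information, in nats, between $v$ and $Z_{\le j}$. By compactness, there is a law that maximizes

$$\mathbb E\Big[\pi_v(A)-\alpha\sum_{j=1}^H\frac{d_j^2}{R_j}\Big]-\beta\sum_{j=1}^HR_jI_j.\tag{6}$$

Fix such a law. The terms $I_1,\dots,I_H$ depend only on the law of $(v,Z)$. Hence $A$ almost surely attains the maximum in

$$f_v(Z):=\max_{A'\subseteq J}\Big\{\pi_v(A')-\alpha\sum_{j=1}^H\frac{|A'\triangle Z_j|^2}{R_j}\Big\}.\tag{7}$$

Call an outcome *accurate* if $\sum_j(d_j/R_j)^2<1$.**Lemma 3.1.** *The outcome is accurate with probability at least $3/4$. Almost surely on this event, $Z_H$ contains every element that $v$ attracts and no element that $v$ repels.*

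**Proof.** Put $Z_{H+1}=A$, and define $d_{H+1}=0$ and $I_{H+1}$ accordingly. Let $e_j=\mathbb E(d_j/R_j)^2$.

Fix $j\le H$, and modify the law by overwriting $Z_j$ with $Z_{j+1}$. This replaces $d_j$ by $d_{j+1}$ and leaves the other distances unchanged. By data processing, the new value of $I_j$ is at most $I_{j+1}$, and no other $I_i$ with $i\le H$ increases. Optimality therefore gives

$$\frac{\alpha}{R_j}\big(\mathbb E d_j^2-\mathbb E d_{j+1}^2\big)\le\beta R_j(I_{j+1}-I_j).$$

Since $R_{j+1}=R_j/2$, this reads $e_j-e_{j+1}/4\le(\beta/\alpha)(I_{j+1}-I_j)$. Summing over $j$ and using $I_{H+1}\le\ln N$, we get $\frac34\sum_je_j\le\frac16$. Thus $\sum_je_j\le2/9$, and Markov's inequality proves the first claim.

On an accurate outcome $d_H<1$, so $Z_H=A$. Adding one element to $A$, or deleting one, raises the penalty in (7) by at most

$$\alpha\sum_j\frac{2d_j+1}{R_j}<\alpha\,(2\sqrt H+2)\le1.$$

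If $A$ omitted an attracted element or contained a repelled one, such a change would raise $\pi_v$ by at least 1. This would contradict the maximality of $A$. ∎

Let $\mu$ be the law of $Z$, and put $\tau_j=\beta\sum_{i\ge j}R_i\ge\beta R_j$. For a function $f$ on the support of $\mu$, set $\Phi_H=f$. For $j=H,\dots,1$, define

$$\Phi_{j-1}(z_{<j})=\tau_j\ln\sum_{z_j}\mu(z_j\mid z_{<j})\,e^{\Phi_j(z_{\le j})/\tau_j},\qquad p^f(z_j\mid z_{<j})=\mu(z_j\mid z_{<j})\,e^{(\Phi_j-\Phi_{j-1})/\tau_j}.\tag{8}$$

These conditional probabilities define a law $p^f$ on the support of $\mu$.

**Lemma 3.2.** *If $\omega_v>0$, then the conditional law of $Z$ given $v$ is $p^{f_v}$.*

**Proof.** For a law $p$ on the support of $\mu$, let

$$\Psi_v(p)=\mathbb E_pf_v-\beta\sum_jR_j\,\mathrm{KL}(p_{\le j}\,\|\,\mu_{\le j}),$$

where the subscript denotes the marginal on $Z_{\le j}$.

Give $Z$ arbitrary conditional laws $p_v$ on this support, and let $A$ attain (7). The resulting $I_j$ is at most $\sum_v\omega_v\mathrm{KL}(p_{v,\le j}\|\mu_{\le j})$, with equality when the $p_v$ average to $\mu$. So the value of (6) is at least $\sum_v\omega_v\Psi_v(p_v)$, and equality holds for our optimal law. Consequently each of its conditional laws maximizes the corresponding $\Psi_v$.

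By (8), $f_v-\Phi_0=\sum_j\tau_j\ln\big(p^{f_v}(z_j\mid z_{<j})/\mu(z_j\mid z_{<j})\big)$. The chain rule then gives

$$\Psi_v(p)=\Phi_0-\sum_j\tau_j\,\mathbb E_p\ln\frac{p(Z_j\mid Z_{<j})}{p^{f_v}(Z_j\mid Z_{<j})}.$$

Each expectation is non-negative, and they all vanish only when $p=p^{f_v}$. ∎

**Proposition 3.1.** *There are maps $g:U\to[0,1]^J$ and $\eta:U\to[0,1]$, with $\sum_v\omega_v\eta_v\le1/4$, such that*

1. *$g_i(v)\ge1-\eta_v$ if $v$ attracts $i$, and $g_i(v)\le\eta_v$ if $v$ repels $i$;*
2. *$\|g(u)-g(v)\|_1\le L\,\|\pi_u-\pi_v\|_\infty$ for all $u,v\in U$, where $L=192\sqrt H\ln N$.*

**Proof.** Put $Z_0=\emptyset$. Let $\sigma\in\{0,\dots,H\}$ be the largest index with

$$\sum_{i=1}^{\sigma}\big(|Z_i\triangle Z_{i-1}|/R_i\big)^2\le16.$$

Let $Y_j$ be the indicator vector of $Z_{\min(j,\sigma)}$. It is determined by $Z_{\le j}$. Define $g(v)$ to be the expectation of $Y_H$ under $p^{f_v}$. Let $\eta_v$ be the conditional probability, given $v$, of an inaccurate outcome, and set $\eta_v=1$ if $\omega_v=0$.

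We have $|Z_1|/R_1\le1$, and for $i\ge2$,

$$|Z_i\triangle Z_{i-1}|/R_i\le d_i/R_i+2d_{i-1}/R_{i-1}.$$

On an accurate outcome, the vector of these ratios thus has Euclidean norm at most $1+1+2=4$, so $\sigma=H$. Lemmas 3.1 and 3.2 now give the bound on $\eta$ and claim 1.

For claim 2, let $t=f_v-f_u$. By (7), $\|t\|_\infty\le\|\pi_u-\pi_v\|_\infty$. Consider $f=f_u+\lambda t$ for $0\le\lambda\le1$, and take all expectations under $p^f$. Backward induction in (8) shows that

$$\frac{d\Phi_j}{d\lambda}=M_j:=\mathbb E[t\mid Z_{\le j}].$$

Hence $\frac{d}{d\lambda}\ln p^f(Z)=\sum_j(M_j-M_{j-1})/\tau_j$. The $M_j$ form a martingale, and $Y_{j-1}$ is determined by $Z_{<j}$. Therefore

$$\frac{d}{d\lambda}\mathbb E\,Y_H=\sum_j\frac1{\tau_j}\,\mathbb E\big[(M_j-M_{j-1})(Y_H-Y_{j-1})\big].\tag{9}$$

Let $b_j=\|Y_H-Y_{j-1}\|_1/R_j$. Then $b_j\le\sum_{i\ge j}2^{j-i}\,\|Y_i-Y_{i-1}\|_1/R_i$. By the definition of $\sigma$, the vector $(\|Y_i-Y_{i-1}\|_1/R_i)_i$ always has Euclidean norm at most 4. Hence $(b_j)_j$ has norm at most 8.

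Martingale differences are orthogonal, so $\sum_j\mathbb E(M_j-M_{j-1})^2\le\|t\|_\infty^2$. By Cauchy–Schwarz, the $\ell_1$ norm of (9) is at most

$$\frac1\beta\,\mathbb E\sum_j|M_j-M_{j-1}|\,b_j\le\frac8\beta\|t\|_\infty=L\|t\|_\infty.$$

Integrating over $\lambda$ proves claim 2. ∎

The orthogonality in the last step is the source of the improvement. A tree embedding charges each scale separately, while here the $H$ scales share one variance budget.

### 3.2. Application to the relaxation:

Contract the depots into a single vertex $r$, with $c_{rv}=\min_{d\in D}c_{dv}$, and let $U=T\cup\{r\}$. An optimal solution of (4) becomes a vector $x$ on the edges of $U$ with $c\cdot x\le\mathrm{CUT}$. By the max-flow min-cut theorem, the capacities $x$ support a flow of value 2 from $r$ to each cluster.

**Proposition 3.2.** *Let $J$ index any $q\ge1$ of the clusters, and let $L$ be as in Proposition 3.1 with $N=n+1$. Some closed walk through $r$ visits at least one of these clusters and costs at most $2L\cdot\mathrm{CUT}/q$ for each of them that it visits.*

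**Proof.** Let $J(W)\subseteq J$ index the clusters that a walk $W$ visits, its ends included. Let $\rho$ be the minimum of $c(W)/|J(W)|$ over closed walks through $r$ with $J(W)\ne\emptyset$. We may assume $\rho>0$. Define

$$\pi_v(A)=\max_{W\text{ from }v\text{ to }r}\Big\{2|A\cap J(W)|-\frac{2c(W)}\rho\Big\}-|A|.$$

These functions have three properties.

- Every $v\in C_i$ attracts $i$, because $i\in J(W)$ for all walks that start at $v$.
- The vertex $r$ repels every element, because the choice of $\rho$ gives $\pi_r(A)=-|A|$.
- $\|\pi_u-\pi_v\|_\infty\le2c_{uv}/\rho$, because the edge $uv$ can be prefixed to any walk.

For $i\in J$, decompose a flow of value 2 from $r$ to $C_i$ into paths. Let $\nu_i(v)$ be half the flow that ends at $v$. Let $\omega$ put mass $1/2$ on $r$ and distribute the rest as $\frac1{2q}\sum_i\nu_i$.

Apply Proposition 3.1. Summing the variation of $g_i$ along the flow paths gives

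$$\sum_{uv}x_{uv}|g_i(u)-g_i(v)|\ge2\sum_v\nu_i(v)\big(g_i(v)-g_i(r)\big)\ge2\Big(1-\eta_r-\sum_v\nu_i(v)\eta_v\Big).$$

Summed over $i\in J$, the right side is $2q(1-2\sum_v\omega_v\eta_v)\ge q$. Hence

$$q\le\sum_{uv}x_{uv}\|g(u)-g(v)\|_1\le\frac{2L}\rho\,\mathrm{CUT}.\qquad∎$$

**Proof of Theorem 2.1.** Apply Proposition 3.2 repeatedly to the clusters not yet visited. In every round $L\le L^*:=192(2+\log_2m)^{1/2}\ln(n+1)$. The walks obtained cost at most $2L^*\,\mathrm{CUT}\sum_{q=1}^m1/q\le2L^*(1+\ln m)\,\mathrm{CUT}$ in total.

Take a spanning tree of their union and undo the contraction. This gives a forest in which each tree contains exactly one depot. Doubling and shortcutting each tree produces a feasible solution of at most twice the cost. ∎

## 4. Worst-case instances

We first build a graph $\Gamma$ with a depot $r$, and a random set $X$ of its vertices. One cheap fractional solution almost always supports a flow from $r$ to $X$. On the other hand, every walk of moderate length misses $X$ with non-negligible probability. Independent samples of $X$ then become the clusters.

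### 4.1. The construction:

Let $H=2h+1$ be sufficiently large, and put $b=H^4$ and $F=b^3$. Starting from $s_0=1$, define for $j=1,\dots,H$

$$a_j=2b\,s_{j-1},\qquad g_j=b\,a_j,\qquad p_j=b\,g_j,\qquad s_j=b\,p_j=Fa_j.$$

Write $s=s_H$. The vertex set is $V=\{0,\dots,s-1\}^2\times\mathbb Z_F^H$, so $|V|=H^{\Theta(H)}$. A vertex consists of a grid point $(\xi_1,\xi_2)$ and *counters* $\kappa_1,\dots,\kappa_H$.

For $0\le j\le H$, let $(t_j,w_j)$ be $(\xi_1,\xi_2)$ if $j$ is odd and $(\xi_2,\xi_1)$ if $j$ is even. A *$j$-line* is a grid line on which $t_j$ is constant. For $j\ge1$, such a line is *$j$-blocked* if $t_j\bmod p_j$ lies in $[0,g_j)$ or $[p_j-g_j,p_j)$. A grid line is *open* if it is not $j$-blocked for any $j$. Let $\varepsilon_j(t)=(-1)^{\lfloor t/p_j\rfloor}$.

**Edges.** The edges within $V$ have length 1 and correspond to unit steps along open lines. A step along a $j$-line from $w_j=w-1$ to $w_j=w$ adds $\varepsilon_j(t_j)$ to $\kappa_j$ if $a_j$ divides $w$. The reverse step subtracts it, and no other step changes $\kappa_j$. The depot $r$ is joined to every vertex by an edge of length $s$.

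**Cells and sheets.** A *$j$-square* is an aligned square of side $s_j$ in the grid. A *$j$-cell* consists of the vertices over one $j$-square with given values of $\kappa_{j+1},\dots,\kappa_H$. Fixing $\kappa_j$ as well gives a *$j$-sheet*. Each $j$-sheet is a union of $(j-1)$-cells, called its *children*. The 0-cells are the vertices, and $V$ is the only $H$-cell. Steps inside a $j$-square do not change $\kappa_{j+1},\dots,\kappa_H$.

**The random set.** All the following choices are independent and uniform.

- Every cell other than $V$ tosses a fair coin.
- Every $j$-cell with $j\ge1$ chooses one of its $F$ sheets and a residue modulo $b$. Its *walls* are the $(j-1)$-squares in its square on which $\lfloor t_j/s_{j-1}\rfloor$ has that residue.

The cell $V$ is *alive*. A child of the chosen sheet of an alive cell is alive if it lies over a wall and its coin shows heads. Let $X$ be the set of alive vertices.

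Tile each $j$-square by aligned *boxes*, of extent $bs_{j-1}$ in $t_j$ and $a_j$ in $w_j$. A *stack* consists of the $2b$ children of a $j$-sheet that lie over one box and have the same range of $t_j$. An outcome is *regular* if every stack has at least $(1-1/H)b$ heads. By Hoeffding's inequality,

$$\Pr(\text{not regular})\le H|V|e^{-H^2}.\tag{10}$$

### 4.2. A fractional solution:

Let $\theta=4/(sF^H)$. Give capacity $z_e=16\theta$ to the edges within $V$, and to the edges from $r$ to the vertices with $w_H=0$. Give the remaining depot edges capacity $\zeta=16\theta/s$. The total cost of $z$ is at most $128s+64s+64s=256s$.

**Lemma 4.1.** *For every regular outcome, $X\neq\emptyset$, and $z(\delta(B))\ge8$ whenever $X\subseteq B\subseteq V$.*

**Proof.** Fix the outcome. It suffices to construct a random path from $r$ that reaches $X$ with probability at least $1/2$, uses only edges of capacity $16\theta$, and uses each with probability at most $\theta$.

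A *track* of a $j$-cell is a path in the cell that follows an open $j$-line across the whole $j$-square. Distinct tracks of a cell are disjoint. A track passes through $F$ boxes, and $\kappa_j$ takes a different value in each. So it meets the chosen sheet in exactly one box. The track of a 0-cell is the vertex itself.

The path first goes from $r$ to the end with $w_H=0$ of a uniformly random track of $V$. At stage $j=H,\dots,1$, it stands at an end of a track of an alive $j$-cell $K$. If this track lies over the walls of $K$, the path fails. Otherwise it proceeds as follows.

1. In the box where the track meets the chosen sheet, choose uniformly an alive child $K'$.
2. Choose uniformly an open $(j-1)$-line through the square of $K'$.
3. Follow the track to this line, turn, and follow the line until it enters $K'$.

The path then stands at an end of a track of $K'$.

By induction, the square of the stage-$j$ cell meets no $i$-blocked line with $i>j$. Indeed, a box crossed by a track meets no $j$-blocked line, since $bs_{j-1}$ divides $g_j$. Each level $i\le j$ blocks at most a fraction $2/b$ of the $j$-lines through a $j$-square. So at least a fraction $1-2H/b$ of these lines is open. The walls contain a fraction $1/b$ of all these lines. Each stage therefore fails with probability at most $2/b$, and the path reaches $X$ with probability at least $1/2$.

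Let $\theta_j$ be the largest probability that a given track is the one at stage $j$. Then $\theta_H\le1/((1-2H/b)sF^H)$.

Call a path in the chosen sheet that follows an open $(j-1)$-line across one box a *rung*. A rung has $bs_{j-1}$ vertices, so it meets at most that many tracks of $K$. By regularity, each of these tracks selects it with probability at most $1/((1-1/H)b\,(1-2H/b)s_{j-1})$. A rung is thus used with probability at most

$$\frac{\theta_j}{(1-1/H)(1-2H/b)}.$$

Each track of an alive child lies on exactly one rung, so $\theta_{j-1}$ obeys the same bound. As $(1-1/H)^{-H}\to e$ and $(1-2H/b)^{-H-1}\to1$, all these probabilities are at most $\theta$ for large $H$.

Finally, stage $j$ uses no edge inside an alive $(j-1)$-cell, while later stages use only such edges. Each edge within $V$ can therefore be used at only one stage, where it belongs to a single track or rung. Each depot edge leads to at most one initial track. ∎

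### 4.3. Integral solutions:

Moving along a $j$-line changes $\kappa_j$ steadily. Along a straight segment in a sufficiently different direction, the alternating signs $\varepsilon_j$ cancel the changes. No direction is favourable for two consecutive levels, so a walk must keep turning in order to see many sheets at both. The next lemma makes this precise. We assign weight $a_j$ to each $j$-sheet.

**Lemma 4.2.** *Let $W$ be a closed walk through $r$ of length $\Lambda$. One can mark sheets of levels at most $2h$, of total weight at most $9\sqrt H\,\Lambda$, so that every vertex of $V$ on $W$ lies in at least $h$ marked sheets.*

**Proof.** Treat each excursion from $r$ separately. Delete its two depot edges, and add idle steps to make the number of steps a positive multiple of $s$. This does not increase the length. So we may assume that $W$ is a walk in $V$ with $\Lambda$ steps, where $s\mid\Lambda$.

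For $\ell\mid s$, split the steps into consecutive blocks of size $\ell$. Let $u_\ell(\tau)\in\mathbb R^2$ be the mean grid displacement per step in the block containing step $\tau$.

Take $j\in\{2,4,\dots,2h\}$ and a block of size $s_j$, with mean displacement $u$. Choose $i\in\{j-1,j\}$ so that the $w_i$-component of $u$ equals $\lambda$ times its $t_i$-component, for some $|\lambda|\le1$. Mark all $i$-sheets visited during the block. Doing this for every such $j$ and every block gives each visited vertex $h$ marks.

To bound the weight, split the block into *sections* of $s_i$ steps, and split these into *hops* of $g_i$ steps. We drop the index $i$ from $a,g,p,t,w,\kappa,\varepsilon$, and we track $\kappa$ as an integer. Let $\chi(t)=\int_0^t\varepsilon$, which takes values in $[0,p]$. We claim that the changes over any hop satisfy

$$|a\,\Delta\kappa-\lambda\,\Delta\chi|\le a+|\Delta w-\lambda\,\Delta t|\le a+\|\Delta\xi-gu\|_1.\tag{11}$$

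If the hop has no step along an $i$-line, then $\Delta\kappa=\Delta w=0$ and $|\Delta\chi|\le|\Delta t|$. Otherwise the hop stays within distance $g$ of a line that is not $i$-blocked, so $\varepsilon$ is constant on it. Then $\Delta\kappa=\varepsilon\,\Delta\lfloor w/a\rfloor$ and $\Delta\chi=\varepsilon\,\Delta t$. In both cases the first inequality follows. The second holds because $|\lambda|\le1$.

Let $E$ be the sum of $\|\Delta\xi-gu\|_1$ over the hops of a section. Within one hop, $a\kappa$ moves by at most $g+a$. By (11), throughout the section $a\kappa$ differs from its initial value by at most

$$p+\frac{s_i}{g}\,a+(g+a)+E\le\frac{3s_i}b+E.$$

So $\kappa$ takes at most $(7s_i/b+2E)/a$ values.

The section meets at most four $i$-squares. For $i'>i$ it has fewer than $g_{i'}$ steps. By the two cases above, $\kappa_{i'}$ is then a function of $\lfloor w_{i'}/a_{i'}\rfloor$ on the section, and this is constant on an $i$-square. The section therefore meets at most four $i$-cells, and the sheets it visits have weight at most $28s_i/b+8E$.

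Since $s_{j-2}\mid g_i$, the triangle inequality bounds the sum of $E$ over a block by the sum of $\|u_{s_{j-2}}(\tau)-u_{s_j}(\tau)\|_1$ over its steps. The sequences $u_\ell$ are averages over nested partitions. Hence the differences $u_{s_{j-2}}-u_{s_j}$, for even $j$, are mutually orthogonal, with total squared norm at most $\sum_\tau\|u_1(\tau)\|_2^2\le\Lambda$. They have $2h\Lambda$ scalar entries in all, so Cauchy–Schwarz gives

$$\sum_{j\text{ even}}\sum_\tau\|u_{s_{j-2}}(\tau)-u_{s_j}(\tau)\|_1\le\sqrt{2h}\,\Lambda.$$

The total weight is at most $(28h/b+8\sqrt{2h})\Lambda\le9\sqrt H\,\Lambda$. ∎

**Lemma 4.3.** *A closed walk $W$ through $r$ of length $\Lambda$ misses $X$ with probability at least $\exp\big(-324\Lambda/(sH^{3/2})\big)$.*

**Proof.** For a cell $K\ne V$, let $e^{-Q(K)}$ be the probability that $W$ has no alive vertex in $K$, given all conditions for $K$ to be alive except its own coin. For a sheet $\Sigma$, define $Q(\Sigma)$ in the same way, given that its cell is alive and chooses $\Sigma$.

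Each child lies over a wall with probability $1/b$. By independence and Jensen's inequality, for a sheet $\Sigma$ and a cell $K$ of level $1\le j\le 2h$,

$$Q(\Sigma)\le\frac1b\sum_{K'\text{ child of }\Sigma}Q(K'),\qquad Q(K)\le\frac1F\sum_{\Sigma\text{ sheet of }K}\psi(Q(\Sigma)),\tag{12}$$

where $\psi(Q)=-\ln\frac{1+e^{-Q}}2$. For $Q\ge0$ we have $\psi'(Q)=1/(1+e^Q)\le8/(4+Q)^2$, so $\psi(Q)\le2Q/(4+Q)$. Cauchy–Schwarz then gives, for all real $\varphi$ and $\varphi'$,

$$(\varphi+\varphi')^2\psi(Q)\le\tfrac12\varphi^2Q+2\varphi'^2.\tag{13}$$

Mark sheets as in Lemma 4.2. For a $j$-cell $K$, let $k(K)$ count the marked sheets of level greater than $j$ that contain it, and put $\varphi(K)=\max\{0,1-k(K)/h\}$. On passing from $K$ to the children of one of its sheets, $\varphi$ is unchanged if the sheet is unmarked, and drops by at most $1/h$ if it is marked. Define

$$G_j=s_j\sum_{j\text{-cells }K}\varphi(K)^2Q(K).$$

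From (12), (13) and $s_j/F=a_j=2bs_{j-1}$, we obtain

$$G_j\le G_{j-1}+\frac{2a_j}{h^2}\cdot\#\{\text{marked }j\text{-sheets}\}\qquad(1\le j\le2h).$$

Now $G_0=0$, because $\varphi=0$ at visited vertices and $Q=0$ at the others. Thus $G_{2h}\le18\sqrt H\,\Lambda/h^2$. At level $2h$ we have $\varphi=1$. One more application of Jensen's inequality gives

$$-\ln\Pr(W\cap X=\emptyset)\le\frac1{Fb}\sum_{2h\text{-cells }K}Q(K)=\frac{2G_{2h}}s\le\frac{36\sqrt H\,\Lambda}{h^2s}.$$

The lemma follows from $h\ge H/3$. ∎

**Proposition 4.1.** *Let $\Lambda^*=sH^{5/2}\ln H$. There are $H^{O(H)}$ sets $X$, all arising from regular outcomes, such that every closed walk through $r$ of length at most $\Lambda^*$ misses one of them.*

**Proof.** By Lemma 4.3 and (10), a sample is regular and missed by a given such walk with probability at least

$$H^{-324H}-H|V|e^{-H^2}\ge H^{-325H}.$$

There are at most $(|V|+2)^{\Lambda^*}$ such walks. Draw $1+\lceil H^{325H}\Lambda^*\ln(|V|+2)\rceil$ independent samples and keep the regular ones. By the union bound, the result has the stated property with positive probability. ∎

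### 4.4. The GMDTSP instance:

It remains to make the clusters disjoint and to satisfy (1)–(5).

**Proof of Theorem 2.2.** Let $X_1,\dots,X_{m-1}$ be the sets of Proposition 4.1, and let $X_m=V$. Put $\eta=\zeta/4$ and $M=\lceil50/\eta\rceil$. The cluster $C_\ell$ consists of $M$ new targets placed at each vertex of $X_\ell$. The only depot is $r$, and the costs are shortest-path distances in $\Gamma$. Then $n=H^{\Theta(H)}$ and $\mathrm{OPT}>\Lambda^*$.

Let $T_v$ be the set of targets at $v$, so $|T_v|\ge M$, and let $T_r=\{r\}$. Set $y_i=\eta$ for all $i$. Spread each $z_{uv}$ evenly over the edges between $T_u$ and $T_v$. Since $z(\delta(v))\le80\theta\le1$, this gives each target degree at most $1/M$. Raise its degree to $2\eta$ with equal values on the zero-cost edges inside $T_v$, which then contribute at least $1.9\eta$.

The resulting $x$ satisfies (1), (2) and the variable bounds, and it costs at most $256s$. We claim that $x(\delta(S))\ge2\eta$ for every nonempty $S\subseteq T$, and that $x(\delta(S))\ge4$ if $S$ contains a cluster.

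Let $k_v=\min\{|T_v\cap S|,|T_v\setminus S|\}$. The edges inside $T_v$ contribute at least $0.95\eta k_v$ to the cut. If some $k_v\ge M/10$, this exceeds 4 and we are done. Otherwise, let $B$ be the set of $v\in V$ for which $S$ contains the majority of $T_v$. Then $x(\delta(S))\ge0.81\,z(\delta(B))$, and there are three cases.

- If $S\supseteq C_\ell$, then $B\supseteq X_\ell$, and Lemma 4.1 gives $x(\delta(S))\ge4$.
- If $B\ne\emptyset$, then the depot edges give $z(\delta(B))\ge\zeta$, so $x(\delta(S))\ge2\eta$.
- If $B=\emptyset$, then each target of $S$ contributes at least $\eta$ to the cut. This suffices when $|S|\ge2$, and (1) covers $|S|=1$.

The claim gives (3) and (4). For (5), suppose that $t'$ of the $t$ teeth contain a cluster. The left side is at least $4t'$. Every other tooth contributes two targets to $P$, so the right side is at most $3t'+1-(1-4\eta)(t-t')$. This is at most $4t'$ if $t'\ge1$. It is non-positive if $t'=0$, because $t\ge3$ and $\eta\le1/6$.

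With one depot there are no further constraints. Hence $\mathrm{OPT}/\mathrm{LP}\ge H^{5/2}\ln H/256$, and $H=\Theta(\log n/\log\log n)$. ∎

The standard relaxation of the rooted group Steiner tree problem requires $x(\delta(S))\ge1$ for every vertex set $S$ that contains a group and not the root.

**Corollary 4.1.** *On undirected graphs with $N$ vertices and $m\ge 2$ possibly overlapping groups, this relaxation has integrality gap $O(\log N\log^{3/2}m)$. There are instances with $m=N^{O(1)}$ and gap $\Omega(\log^{5/2}N/(\log\log N)^{3/2})$.*

**Proof.** Proposition 3.2 does not use the disjointness of the clusters. Apply it to $2x$ with shortest-path costs, and take a spanning tree of the union of the greedily chosen walks.

For the lower bound, use $\Gamma$ with the groups of Proposition 4.1. The vector $z/8$ is feasible by Lemma 4.1. Every feasible tree costs more than $\Lambda^*/2$, since doubling it gives a closed walk through $r$ that meets all groups. ∎

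## 5. Conclusion

For symmetric metric costs, the worst-case integrality gap of the GMDTSP relaxation is $\log^{5/2}n$, up to a factor $O((\log\log n)^{3/2})$. The constraints (4) alone attain the upper bound for any number of depots. Adding the other facet families of Sundar and Rathinam (2015) does not change the exponent.

Two questions are not settled here. The variational problem (6) has exponential size, so our proof does not give a polynomial-time rounding algorithm with the guarantee of Theorem 2.1. The proof also uses symmetry to bound $\pi_u-\pi_v$ from both sides, and we do not know whether the exponent $5/2$ persists for asymmetric costs.

## References

- R. E. Blahut. Computation of channel capacity and rate-distortion functions. *IEEE Trans. Inform. Theory* 18, 1972.
- C. Coester and J. R. Lee. Pure entropic regularization for metrical task systems. *COLT*, 2019.
- T. M. Cover and J. A. Thomas. *Elements of Information Theory*, 2nd ed. Wiley, 2006.
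- W. H. R. Equitz and T. M. Cover. Successive refinement of information. *IEEE Trans. Inform. Theory* 37, 1991.
- J. Fakcharoenphol, S. Rao and K. Talwar. A tight bound on approximating arbitrary metrics by tree metrics. *J. Comput. Syst. Sci.* 69, 2004.
- M. Fischetti, J. J. Salazar González and P. Toth. The symmetric generalized traveling salesman polytope. *Networks* 26, 1995.
- M. Fischetti, J. J. Salazar González and P. Toth. A branch-and-cut algorithm for the symmetric generalized traveling salesman problem. *Oper. Res.* 45, 1997.
- N. Garg, G. Konjevod and R. Ravi. A polylogarithmic approximation algorithm for the group Steiner tree problem. *J. Algorithms* 37, 2000.
- E. Halperin, G. Kortsarz, R. Krauthgamer, A. Srinivasan and N. Wang. Integrality ratio for group Steiner trees and directed Steiner trees. *SIAM J. Comput.* 36, 2007.
- E. Halperin and R. Krauthgamer. Polylogarithmic inapproximability. *STOC*, 2003.
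- P. W. Jones. Rectifiable sets and the traveling salesman problem. *Invent. Math.* 102, 1990.
- J. R. Lee and A. Sidiropoulos. Near-optimal distortion bounds for embedding doubling spaces into $L_1$. *STOC*, 2011.
- R. Lyons. Random walks, capacity and percolation on trees. *Ann. Probab.* 20, 1992.
- D. McFadden. Modelling the choice of residential location. In *Spatial Interaction Theory and Planning Models*. North-Holland, 1978.
- A. Naor and R. Young. Vertical perimeter versus horizontal perimeter. *Ann. of Math.* 188, 2018.
- P. Slavík. The errand scheduling problem. Technical report, SUNY at Buffalo, 1997.
- K. Sundar and S. Rathinam. Generalized multiple depot traveling salesmen problem – polyhedral study and exact algorithm. arXiv:1508.01813, 2015.
- J. Zhao, Y. Liu and M. Xiao. A $(1+1/\sqrt2)$-approximation for the multiple-depot traveling salesman problem. arXiv:2609.19537, 2026.
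- Tight approximation bounds for group Steiner tree and directed Steiner tree. arXiv:2612.22610, 2026.
- Almost tight approximation algorithm for group Steiner tree. arXiv:2612.22755, 2026.
- Group Steiner tree and directed submodular orienteering. arXiv:2612.31745, 2026.
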